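# Beyond liftable queries: incomplete evidence in parameterized Gaussian Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lifting; Gaussian Bayesian networks; Incomplete evidence; Complexity dichotomy

## Abstract

Lifted inference in Gaussian Bayesian networks works with parameterized random variables instead of their instances. The complexity theorem of Hartwig, Möller and Braun covers only *liftable* queries, in which every observed variable is observed on a full product of constants. We treat incomplete evidence. Each incompletely observed variable with at least two logical variables defines an edge of a hypergraph. We call this hypergraph *narrow* if it is a multigraph of maximum degree at most two. We call the evidence *thin* if it fills at most a quarter of every line of the corresponding tables.

For a bounded number of parameterized and logical variables, we compute the conditional mean and products with the conditional covariance. Without edges, this takes linear time and is exact. If the edges are disjoint pairs, it takes nearly linear time for every observation pattern. For narrow hypergraphs, it takes almost linear time on thin evidence, and time with exponent $3/2+\delta$, for any $\delta>0$, on all evidence. The last three algorithms are randomized and approximate. They use real arithmetic and depend polylogarithmically on accuracy, parameters, and domain sizes.

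Every hypergraph that is not narrow is as hard as general sparse linear systems, already for thin evidence in one fixed network. Unless such systems can be solved in almost linear time, narrowness is therefore the exact boundary for thin evidence.

## 1. Introduction

Probabilistic models of large populations contain many indistinguishable random variables (randvars). Lifted inference, introduced by Poole [1], uses logical variables (logvars) to combine them into parameterized randvars (PRVs). Hartwig, Möller and Braun [2] develop this approach for Gaussian Bayesian networks (GBNs). Their Theorem 1 bounds the cost of a conditional query by

$$O\big(M_E^2M_Q2^{2S}+M_EM_Q^22^{2S}+M_E2^{3S}+G_QN_E\big).\tag{1}$$

Here the evidence consists of $N_E$ randvars from $M_E$ PRVs, and the query set consists of $N_Q$ randvars from $M_Q$ PRVs. Every PRV has at most $S$ logvars, and $G_Q$ counts the instances of the logvars shared by query and evidence.

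The bound requires a liftable query. One missing entry in a table of observations can destroy liftability, and the ground algorithm then takes cubic time. Widening the class of queries is the first open issue listed in [2].

We describe a query by a hypergraph $\mathcal G$ on the logvars, with one edge for each incompletely observed PRV that has at least two logvars. Hidden, queried, completely observed, and unary PRVs contribute no edges. For a bounded number of PRVs and logvars, we prove the following.

1. If $\mathcal G$ has no edges, the query is answered exactly in time $O(N_E+N_Q)$. This case includes all liftable queries, for which (1) can be quadratic.
2. If the edges of $\mathcal G$ are disjoint pairs, time $\tilde O(N_E)+O(N_Q)$ suffices for every observation pattern. This covers every query on the running example of [2].
3. If $\mathcal G$ is a multigraph of maximum degree at most two, time $\tilde O(N_E^{3/2+\delta})+O(N_Q)$ suffices for every fixed $\delta>0$. The exponent drops to $1+\delta$ for thin evidence, which fills at most a quarter of each row and column of the incomplete tables.
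4. For every other $\mathcal G$, general sparse linear systems reduce to thin queries on a fixed network.

An answer consists of the conditional mean and a procedure for multiplying by the conditional covariance. In items 2 and 3, the algorithms are randomized and have error $\epsilon$, and $\tilde O$ hides polylogarithmic factors in $1/\epsilon$, the parameters, and the domain sizes. Items 2 to 4 are the main contribution. Item 1 uses classical techniques and prepares the others.

Section 2 fixes the notation, Section 3 discusses related work, and Section 4 gives a running example. Section 5 develops the matrix operations that Section 6 applies to queries. Section 7 contains the main theorem and the hardness result, and Section 8 concludes.

## 2. Fundamental concepts and notation

### 2.1. Parameterized Gaussian Bayesian networks

We use the model of [2]. Each logvar $x$ has a finite domain $\mathcal D(x)$, and constants of different logvars are regarded as distinct. The PRVs $Y_1,\dots,Y_M$ have logvar sets $L_s$ with $|L_s|\le S$, where $S\ge1$. For a tuple $a$ of constants, $a_U$ is its restriction to the logvars in $U$. The ground randvars satisfy

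$$Y_t(b)=\eta_t+\sum_{s<t}\zeta_{st}\sum_{a:\ a_{L_s\cap L_t}=b_{L_s\cap L_t}}\big(Y_s(a)-\eta_s\big)+\varepsilon_t(b),$$

with independent $\varepsilon_t(b)\sim\mathcal N(0,\lambda_t)$ and $\lambda_t>0$. By [2, Lemma 3], the covariance matrix has the form

$$\Sigma_{Y_s(a),Y_t(b)}=\sum_{U\subseteq L_s\cap L_t}\rho^U_{st}\,[a_U=b_U].\tag{2}$$

The coefficients $\rho$ can be computed in time independent of the domain sizes. As in (1), we take them as given.

For disjoint sets $Q$ and $E$ of randvars, the query $P(Q\mid E=e)$ asks for

$$\mu^*=\mu_Q+\Sigma_{QE}\Sigma_{EE}^{-1}(e-\mu_E),\qquad \Sigma^*=\Sigma_{QQ}-\Sigma_{QE}\Sigma_{EE}^{-1}\Sigma_{EQ}.\tag{3}$$

### 2.2. Complete and incomplete evidence

**Definition 1** *(Box, complete PRV).* A *box* consists of nonempty sets $\mathcal B(x)\subseteq\mathcal D(x)$ that contain all constants occurring in the evidence. Put $n_x=|\mathcal B(x)|$ and $n_U=\prod_{x\in U}n_x$. An observed PRV is *complete* if all its groundings in the box are observed, and *incomplete* otherwise.

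Each query comes with a box, and our results hold for every choice. Within the box, a logvar with $n_x=1$ can be dropped by adding up coefficients in (2). We therefore assume $n_x\ge2$.

For the liftable queries of [2, Definition 14], both $E$ and $Q$ consist of all groundings of certain PRVs in one box. In particular, all observed PRVs are complete.

**Definition 2** *(Defect hypergraph, narrow).* The *defect hypergraph* $\mathcal G$ has the logvars as vertices and one edge $L_s$ for each incomplete PRV with $|L_s|\ge2$. Edges may repeat. It is *narrow* if every edge has two vertices and every vertex lies in at most two edges.

The components of a narrow hypergraph are isolated vertices, paths, cycles, and double edges.

**Definition 3** *(Cell, line, thin).* A *cell* of an edge $L$ is a tuple in $\prod_{x\in L}\mathcal B(x)$. It is *occupied* if an incomplete PRV with logvar set $L$ is observed there. A *line* is a set of cells obtained by fixing all logvars of $L$ but one. An edge is *thin* if at most a quarter of each of its lines is occupied. A component or query is thin if all its edges are.

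For instance, suppose that the evidence mentions at most a quarter of each domain. Taking the full domains as the box then makes the query thin.

### 2.3. Cost and accuracy

We count arithmetic operations on real numbers, including comparisons and square roots. The constants in a query are numbered consecutively. Unless stated otherwise, $M$, $S$, and $\delta>0$ are fixed.

Let $\Gamma\ge2$ bound the number of ground randvars and all $|\zeta_{st}|$, $\lambda_t$, and $1/\lambda_t$. The notation $\tilde O$ hides factors $\log^{O(1)}(\Gamma/\epsilon)$, where $0<\epsilon<1/3$. Norms are Euclidean or spectral.

**Definition 4** *(Answer).* An *$\epsilon$-answer* consists of a vector within $\epsilon\|e-\mu_E\|$ of $\mu^*$ and a procedure that computes $\Sigma^*v$ up to $\epsilon\|v\|$ for any $v$. A time bound applies to the construction and to each call. The answer is *exact* if both errors vanish.

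Randomized bounds hold in expectation, with failure probability at most $\epsilon$.

We identify a symmetric matrix $H$ with the form $H(z)=z^THz$, and abbreviate positive definite to PD. A matrix is *bounded* if its norm is at most $\Gamma^{O(1)}$. It is *regular* if it is invertible and both it and its inverse are bounded.

The ground transition matrix $T$ is bounded and satisfies $T^M=0$. Hence $\Sigma=(I-T)^{-T}\operatorname{diag}(\lambda)(I-T)^{-1}$ is regular PD. Principal submatrices and Schur complements inherit this property.

## 3. Related work

The closest work is [2], which combines and extends [3,4]. Lifting has also been applied to pairwise Gaussian potentials [5] and to Kalman filters with individual observations [6]. In discrete models, unary evidence is tractable while binary evidence is #P-hard [7]. Tractable cases of the latter restrict its Boolean rank [8] or treewidth [9]. We restrict neither.

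Our treatment of complete PRVs is the classical diagonalization of balanced designs, going back to Yates [10] and Searle and Henderson [11]. For unbalanced crossed random effects, iterative methods scale well under conditions on the design [12–14]. The link between two-way effects and graph Laplacians is also known; see Correia [15]. In these models the variance components are nonnegative. In a GBN, aggregation can make them indefinite, as Section 4 shows.

Spielman and Teng [16] solve Laplacian systems in nearly linear time. Daitch and Spielman [17] extend this to sums of forms in two variables. Lemma 5 adapts their result using the scaling method of Ahmadinejad et al. [18] and Gremban's double cover [19]. Lemma 6 borrows recursive preconditioning from [16] and the idea of scaling up a spanning forest from Koutis, Miller and Peng [20].

Kyng and Zhang [21] show that two-commodity Laplacians and related classes are as hard as general linear systems. Our hardness proof follows their idea of encoding a system by short equations with small coefficients. For general systems with $m$ nonzeros, conjugate gradients take $O(m^2)$ exact operations; see [22] for recent progress on the bit complexity. We know of no algorithm with a smaller exponent and polylogarithmic dependence on the condition number.

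## 4. A running example

We use a reduced version of the medical network in [2]. Let $x$ range over medicines and $y$ over patients, and consider

$$\mathit{Effect}(x)\longrightarrow\mathit{Intake}(x,y)\longrightarrow\mathit{Health}(y),$$

with all coefficients and node variances equal to one. The box consists of the full domains.

**Example 1.** Suppose that *Health* is completely observed and *Intake* is observed on a proper nonempty set of pairs. Then $\mathcal G$ is the single edge $\{x,y\}$. After conditioning on *Health*, the coefficients of *Intake* include

$$\rho^{\{x,y\}}=1,\qquad\rho^{\{x\}}=1,\qquad\rho^{\{y\}}=-\frac1{n_x+1}.$$

The last one is negative because the total intake of each patient is nearly known. Section 6.3 handles such mixed signs for every observation pattern.

A second incomplete PRV on $(x,y)$ would give a double edge, which is still narrow. A third would leave the narrow class.

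## 5. Matrix operations

### 5.1. Diagonalization and multiplication

For a set $U$ of logvars, define a matrix indexed by the PRVs with $U\subseteq L_s$:

$$\xi^U_{st}=\sum_{U\subseteq V\subseteq L_s\cap L_t}\frac{\rho^V_{st}}{n_{V\setminus U}}.\tag{4}$$

The map $\rho\mapsto\xi$ is invertible. Both directions take $O(S2^S)$ operations per pair of PRVs, using the updates $\rho^U\leftarrow\rho^U\pm\rho^{U\cup\{x\}}/n_x$ for one logvar $x\notin U$ at a time.

**Lemma 1.** *Consider a matrix of the form (2) on all groundings of some PRVs in a box. An orthogonal transformation, acting on each PRV separately with $O(S)$ operations per randvar, makes it block diagonal. For each $U$, the block*

$$\Xi^U_{st}=\frac{\sqrt{n_{L_s}n_{L_t}}}{n_U}\,\xi^U_{st}$$

*occurs $\prod_{x\in U}(n_x-1)$ times. If the matrix is regular PD, so is every $\xi^U$, and eliminating whole PRVs gives a Schur complement of the form (2).*

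**Proof.** Along every axis $x$ of every PRV, apply the Householder reflection that maps $\mathbf 1$ to $\sqrt{n_x}\,e_1$. It preserves $I$ and turns the all-ones matrix into $n_xe_1e_1^T$.

The term of (2) with index $V$ now vanishes unless $a_V=b_V$ and all other coordinates of $a$ and $b$ equal $1$. In that case it equals $\rho^V_{st}\sqrt{n_{L_s}n_{L_t}}/n_V$. Thus $a$ and $b$ interact only if they have the same set $U$ of coordinates different from $1$ and agree on it. Summing over $V\supseteq U$ gives $\Xi^U$.

Each $\xi^U$ is a regular diagonal rescaling of $\Xi^U$. Schur complements are taken block by block, and inverting (4) recovers their coefficients. □

**Lemma 2.** *A submatrix of (2) with $p$ rows and $q$ columns can be multiplied by a vector in $O(p+q)$ operations.*

**Proof.** For each $t$ and $U$, radix sort the columns $Y_t(b)$ and the rows by their restriction to $U$. Add up the vector entries in each class. Every output entry combines at most $M2^S$ of these sums. □

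### 5.2. Rules for solving linear systems

We *apply* a matrix *at cost $t$* if, for every $\epsilon$, we can construct a linear map within distance $\epsilon$ of it, such that the construction and each evaluation of the map or its transpose take $\tilde O(t)$ operations. Costs are at least the dimension. We *solve* a matrix if we apply its inverse.

Approximations may be substituted into any fixed expression built from sums and products of bounded matrices and inverses of regular ones. It suffices to lower $\epsilon$ by a factor $\Gamma^{O(1)}$. We nest the following standard rules only to constant depth.

**Lemma 3.**

(a) *Let $H,H_0$ be regular PD with $cH_0\preceq H\preceq c\gamma H_0$ for known $c,\gamma$. If $H$ is applied and $H_0$ is solved at cost $t$, then $H$ is solved at cost $\sqrt\gamma\,t$.*

(b) *Let $H_0$ and $H=H_0+UV^T$ be regular, where $U,V$ are bounded and have $r\ge1$ columns. If $U,V$ are applied and $H_0$ is solved at cost $t$, then $H$ is solved at cost $rt+r^3$.*

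(c) *Let $H$ be bounded and symmetric with a regular diagonal block $H_{11}$. Then $H$ is regular if and only if the Schur complement of $H_{11}$ is. Solving either reduces to constantly many solves with the other and with $H_{11}$, and products with $H_{12}$ and $H_{12}^T$.*

(d) *Let $D,P$ be regular, symmetric, and block diagonal with blocks of constant order, and let $R$ be bounded. Then $D+RPR^T$ is regular if and only if $P^{-1}+R^TD^{-1}R$ is. Solving either reduces to solving the other and applying $R$.*

**Proof.** For (a), take accurate symmetric approximations of $H$ and $H_0^{-1}$ and run $O(\sqrt\gamma\log(\Gamma/\epsilon))$ steps of preconditioned Chebyshev iteration. The result is linear in the right-hand side.

For (b), use Woodbury's identity $H^{-1}=H_0^{-1}-H_0^{-1}UC^{-1}V^TH_0^{-1}$ with $C=I+V^TH_0^{-1}U$. The matrix $C$ is regular because $C^{-1}=I-V^TH^{-1}U$.

Part (c) is block inversion. Part (d) follows by applying it to both diagonal blocks of $\begin{pmatrix}D&R\\R^T&-P^{-1}\end{pmatrix}$. □

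For a PD form, the elimination in (c) is minimization over the eliminated variables.

### 5.3. Pairwise forms

We use two published results on graph Laplacians.

**Lemma 4** ([23, Theorem 3.1], [24, Theorem 2.2]). *Let $\mathcal L$ be the Laplacian of a connected graph with $m$ positively weighted edges, and let $0<p<1$. Each of the following can be computed with failure probability at most $p$ in expected time $m\log^{O(1)}(m/p)$:*

(a) *a Cholesky factorization of a matrix between $\mathcal L/2$ and $3\mathcal L/2$;*

(b) *for a vertex set $X$, a Laplacian on $X$ with $O(|X|\log(m/p))$ edges that is spectrally within a factor $2$ of the Schur complement of $\mathcal L$ onto $X$.*

Taking $p$ to be a sufficiently large fixed power of $\epsilon/\Gamma$ covers all our calls by a union bound.

**Definition 5** *(Pairwise form).* A bounded form is *pairwise* if it is given as $\sigma I$, with $\sigma\ge\Gamma^{-O(1)}$, plus positive semidefinite terms in at most two variables each. Its *size* is the number of variables and terms.

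A bounded symmetric matrix is pairwise if every diagonal entry exceeds the absolute off-diagonal sum of its row by at least $\Gamma^{-O(1)}$. We call this difference the *excess* of the row.

**Lemma 5.** *A pairwise form $A$ of size $m$ is solved at cost $m$. For any set $X$ of variables, $\tilde O(m)$ operations give a pairwise form of size $\tilde O(|X|)$ within an absolute constant factor of the Schur complement of $A$ onto $X$.*

**Proof.** In every term, replace the off-diagonal entry by minus its absolute value. The resulting matrix $\hat A\succeq\sigma I$ has the diagonal of $A$, and $|A_{ij}|\le-\hat A_{ij}$ for $i\ne j$. A PD matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. This applies to $\hat A+tI$ for all $t\ge0$.

We maintain a vector $d$ with $(\hat A+tI)d\ge\mathbf 1/2$. Such a vector is nonnegative, so $d_i\ge1/(2\hat A_{ii}+2t)$. Scaling $\hat A+tI$ by $\operatorname{diag}(d)$ on both sides gives excess at least $d_i/2$.

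Start with $d=\mathbf 1$ and a large $t=\Gamma^{O(1)}$. Given a solver for the scaled matrix, Lemma 3(a) solves $(\hat A+\frac t2I)d'=\mathbf 1$ up to residual $1/2$, which gives the next vector. Once $t\le\sigma$, the same step reaches $t=0$. This takes $O(\log\Gamma)$ successive steps, and all scalings are regular. The final one also makes $A$ diagonally dominant.

It remains to treat a diagonally dominant form, which is a nonnegative combination of terms $(u_i\pm u_j)^2$ and $u_i^2$. Introduce vertices $0,\pm1,\pm2,\dots$ and call a vector *odd* if $u_{-i}=-u_i$ for all $i$. On odd vectors, each term is the squared difference along an edge, and also along its mirror image. Give both edges half the weight of the term.

This defines a connected Laplacian that preserves odd vectors and restricts to the given form on them. Lemma 4(a) and iterative refinement give the solver.

The Laplacian is invariant under $u_i\mapsto-u_{-i}$. Hence the unique minimizing extension of odd values on $\{0\}\cup\pm X$ is odd. Apply Lemma 4(b) to this vertex set, restrict to odd vectors, and undo the scaling. Finally add $\sigma I$, which is dominated by the Schur complement of $A$. □

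### 5.4. Two coupled Laplacians

The next system arises from double edges. It resembles the hard two-commodity systems of [21]. Here, however, an edge that couples the two variables also controls each of them at unit weight.

**Lemma 6.** *Consider a graph with $m$ vertices and edges in total. Each vertex $c$ carries a variable $z_c=(u_c,v_c)$ and a regular PD form $q_c$. Each edge $cc'$ carries a form $\phi_{cc'}$ equal to*

$$u^2,\qquad v^2,\qquad\text{or}\qquad W_0(u,v)=u^2+v^2+\kappa(u-v)^2,$$

*with a common $0\le\kappa\le\Gamma^{O(1)}$. Then $\sum_cq_c(z_c)+\sum_{cc'}\phi_{cc'}(z_c-z_{c'})$ is solved at cost $m^{1+\delta}$.*

**Proof.** An *instance* consists of a form $H=T+A+B$, a forest $\mathcal F$ on its vertices, a PD form $W$ on $\mathbb R^2$, and weights $d_c\ge1$ of total weight $n$. We require:

- **(I1)** $T$ is regular PD, has off-diagonal blocks only on edges of $\mathcal F$, and satisfies $T(z)\ge\sum_{cc'\in\mathcal F}W(z_c-z_{c'})$.
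- **(I2)** $A$ is pairwise. $B$ is a bounded weighted Laplacian form in the differences $u_c-v_c$, and each of its edges joins vertices of the same tree. Both have size $\tilde O(n)$.
- **(I3)** $A(z)+B(z)\le\sum_cd_cW(z_c)$.

For the given form, let $W=W_0$ and let $\mathcal F$ be a spanning forest of the edges of the third kind. Choose $\Gamma^{-O(1)}\le\sigma\le1$ with $q_c\succeq2\sigma I$ for all $c$. Put the forest terms and the forms $q_c-\sigma I$ into $T$. Put the remaining $\kappa$-terms into $B$ and everything else into $A$. With $d_c=1+2\deg(c)$, this is an instance of weight $O(m)$.

For an integer $k\ge2$, we now reduce an instance of weight $n$ to one of weight $O(n/k)$.

*Step 1: cutting the forest.* Root every tree. While possible, mark a lowest vertex whose remaining subtree has weight above $k$, and remove that subtree. Close the marked set under lowest common ancestors. This at most doubles it, giving a set $X$ with $|X|\le2n/k$. Let $X_0$ contain the roots of the unmarked trees.

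Call the components of $\mathcal F-(X\cup X_0)$ *pieces*. Each has weight at most $k$, and hence at most $k$ vertices. Each has one or two neighbors in $X\cup X_0$, because two neighbors below it would have their lowest common ancestor inside it. Let $\pi$ map each piece to one of its neighbors and fix $X\cup X_0$.

*Step 2: moving the other terms.* The path from a vertex $c$ of a piece to $\pi(c)$ has at most $k$ edges, all touching the piece. No edge touches two pieces. By (I3), Cauchy–Schwarz, and (I1),

$$(A+B)(z-z\circ\pi)\le\sum_cd_cW(z_c-z_{\pi(c)})\le k^2T(z).$$

Define $H'(z)=k^2T(z)+(A+B)(z\circ\pi)$. Every positive semidefinite form satisfies $F(a+b)\le2F(a)+2F(b)$, so

$$H/3\preceq H'\preceq3k^2H.$$

By Lemma 3(a), solving $H$ takes $\tilde O(k)$ solves with $H'$.

*Step 3: eliminating the pieces.* Their variables occur only in $k^2T$. Since each piece is a tree with at most two neighbors, block elimination takes $O(n)$ operations. It leaves a $2\times2$ PD form at each vertex of $X_0$ and a regular PD form $T'$ on $X$.

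The form $T'$ is supported on the forest $\mathcal F'$ that joins two vertices of $X$ if they are adjacent or border a common piece. Its edges represent edge-disjoint paths of length at most $k+1\le2k$. By Cauchy–Schwarz, $T'$ satisfies (I1) with $W'=(k/2)W$.

*Step 4: eliminating $X_0$.* Let $A_1$ be $A(z\circ\pi)$ plus the forms at $X_0$. It is pairwise. The form $B_1=B(z\circ\pi)$ involves only $X$, because $\pi$ is constant on each unmarked tree.

Thus the variables at $X_0$ occur only in $A_1$. By Lemma 5, their block is solved at cost $n$. The Schur complement $T'+\operatorname{Sc}(A_1)+B_1$ is therefore applied at cost $n$.

Approximate $\operatorname{Sc}(A_1)$ by a form $A'$ using Lemma 5. Sparsify each connected component of $B_1$ using Lemma 4(b), obtaining $B'$. Both have size $\tilde O(|X|)$, and $T'+A'+B'$ is within a constant factor of the Schur complement.

Setting the variables at $X_0$ to zero bounds $\operatorname{Sc}(A_1)$ from above. So (I3) gives, for an absolute constant $C$,

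$$A'(z)+B'(z)\le\sum_{c\in X}d'_cW'(z_c),\qquad d'_c=1+\frac Ck\sum_{\pi(c')=c}d_{c'}.$$

We have obtained an instance of weight at most $(C+2)n/k$. It is empty if $n\le k$.

*Step 5: the recursion.* The running time satisfies $t(n)\le\tilde O(k)\big(n+t((C+2)n/k)\big)$. Choose $k=\lceil\max\{m^\delta,(C+2)^2\}\rceil$. The depth is then $O(1+1/\delta)$, so all regularity bounds remain $\Gamma^{O(1)}$. Level $j$ contributes $\tilde O(k^{j+1}\cdot m/k^j)$ operations, for a total of $\tilde O(km)$. □

### 5.5. Zero-one matrices

The last lemma controls the interaction between positive and negative variance components.

**Lemma 7.** *Let $B$ be a zero-one matrix with at most $m$ rows, columns, and ones, where $m\ge2$. Let $a_i$ count the ones in row $i$ and $b_j$ the zeros in column $j$. In $\tilde O(m)$ operations, one finds a sum $J_0$ of $O(\log^2m)$ all-ones blocks such that, for all $u,w$,*

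$$|u^T(B-J_0)w|\le O(\log m)\Big(\sum_ia_iu_i^2\Big)^{1/2}\Big(\sum_jb_jw_j^2\Big)^{1/2}.$$

**Proof.** Rows with $a_i=0$ vanish. Columns with $b_j=0$ form one all-ones block, which we put into $J_0$. Group the other rows and columns into classes

$$\mathcal I=\{i:\alpha\le a_i<2\alpha\},\qquad\mathcal J=\{j:\beta\le b_j<2\beta\},$$

where $\alpha$ and $\beta$ are powers of two. On each block $\mathcal I\times\mathcal J$, let $J_0$ equal the majority entry of $B$.

The block has at most $2\alpha|\mathcal I|$ ones and at most $2\beta|\mathcal J|$ zeros. The product of the two counts is thus at most $4\alpha\beta|\mathcal I||\mathcal J|$. The larger count is at least $|\mathcal I||\mathcal J|/2$, so the smaller is at most $8\alpha\beta$.

Hence each block contributes at most $8$ to $\sum_{i,j}(B-J_0)_{ij}^2/(a_ib_j)$. There are $O(\log^2m)$ blocks, and Cauchy–Schwarz finishes the proof. □

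## 6. Query answering with incomplete evidence

By (3) and Lemma 2, it suffices to solve $\Sigma_{EE}$. Throughout this section, $\mathcal G$ is narrow.

### 6.1. Removing the complete PRVs

Lemma 1 solves the block of the complete PRVs exactly in linear time. It also shows that, given these PRVs, the covariance of the incomplete PRVs on the box has the form (2). Its coefficients are computed from the small blocks alone, and we call them $\rho$ and $\xi$ again. By Lemma 3(c), it remains to solve the restriction $K$ of this covariance to the incomplete observations.

Let $f$ be a vector indexed by these observations, extended by zero. For a cell $\gamma$, let $f_\gamma$ collect the entries of the binary PRVs at $\gamma$. For a constant $c$ of $x$, let $f_c$ have one entry per incomplete PRV containing $x$, namely the sum of $f$ over its observations that mention $c$.

Write $\xi^c=\xi^{\{x\}}$. For cells and lines of an edge $\{x,y\}$, write $\xi^\gamma=\xi^\ell=\xi^{\{x,y\}}$. By (4), $\rho^{\{x,y\}}=\xi^{\{x,y\}}$ and $\rho^{\{x\}}=\xi^{\{x\}}-\sum_{y\ne x}\xi^{\{x,y\}}/n_y$, with zero padding. Therefore

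$$K(f)=\underbrace{\sum_\gamma\xi^\gamma(f_\gamma)+\sum_c\xi^c(f_c)}_{K^+(f)}-\sum_\ell\underbrace{\frac1{|\ell|}\,\xi^\ell\Big(\sum_{\gamma\in\ell}f_\gamma\Big)}_{\Delta_\ell(f)}+K_\emptyset(f).\tag{5}$$

Cells and lines of a double edge are counted once. The term $K_\emptyset$ depends only on the total of $f$ over each PRV, so its rank is at most $M$. The form $K^+$ is regular PD, since its first sum controls the binary entries and its second sum controls the unary ones.

The form $K-K_\emptyset$ is a direct sum over the components of $\mathcal G$. For each summand, we solve a regular matrix that differs from it by an explicit term of low rank. Lemma 3(b) then solves $K$.

For an isolated logvar, the summand is block diagonal, and its blocks are principal submatrices of $\xi^{\{x\}}$. It is solved exactly in linear time.

### 6.2. Thin components

Let $D$ be the block diagonal matrix of $\sum_\gamma\xi^\gamma(f_\gamma)$ on the binary observations. Let $R^Tf$ list the line sums of the binary PRVs at the constants that occur in occupied cells. By narrowness, there are at most two such sums per constant.

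**Lemma 8.** *If $P=\bigoplus_cP_c$ has regular PD blocks, then $D+RPR^T$ is solved at cost $N_E^{1+\delta}$. Without double edges, the cost is $N_E$.*

**Proof.** By Lemma 3(d), we may solve $P^{-1}+R^TD^{-1}R$, one component at a time. Except in a double edge, each cell contributes a multiple of the square of a sum of two variables. Each $P_c^{-1}$ involves at most two variables. The form is thus pairwise, and Lemma 5 applies.

In a double edge, rescale the two PRVs so that $\xi^\gamma=\begin{pmatrix}1&r\\r&1\end{pmatrix}$ with $0\le r<1$. Negate the variables of one logvar. At $(u,v)=z_c-z_{c'}$, a cell $(c,c')$ with one observation contributes $u^2$ or $v^2$. A cell with both observations contributes

$$\frac{u^2+v^2}{1+r}+\frac r{1-r^2}(u-v)^2.$$

This is within a factor $2$ of $W_0$ for $\kappa=r/(1-r^2)$, which is bounded because $\xi^\gamma$ is regular. Apply Lemmas 6 and 3(a). □

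**Lemma 9.** *The summand of a thin component is regular PD and is solved at the cost given in Lemma 8.*

**Proof.** If at most a quarter of $\ell$ is occupied, Cauchy–Schwarz gives

$$\Delta_\ell(f)\le\frac14\sum_{\gamma\in\ell}\xi^\gamma(f_\gamma).\tag{6}$$

Every cell lies in two lines, so the summand lies between $K^+/2$ and $K^+$ on the component. Eliminating the unary entries from $K^+$, separately for each constant, leaves a matrix as in Lemma 8. Apply Lemma 3(a,c). □

### 6.3. A single edge with an arbitrary pattern

Without thinness, the negative terms in (5) can nearly cancel the positive ones. We therefore use the graph of occupied cells for positive components and the graph of unoccupied cells for negative ones.

**Lemma 10.** *Let a component be a single edge $\{x,y\}$. After adding an explicit term of rank one, its summand is regular PD and is solved at cost $N_E$.*

**Proof.** *Step 1: a system on the constants.* Rescale so that $\xi^{\{x,y\}}=1$, and add $(\sum_\gamma f_\gamma)^2/(n_xn_y)$. The summand becomes

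$$\|\Pi f\|^2+\sum_c\xi^c(f_c),$$

where $\Pi$ centers the rows and columns of the $n_x\times n_y$ table of binary entries. The line sums determine the part removed by $\Pi$, so this form is regular PD.

Eliminating the unary entries turns $\xi^c(f_c)$ into $\theta_c(R^Tf)_c^2$ with regular $\theta_c>0$. Let $m_c$ be the length of the line at $c$, and let $d_c$ count its occupied cells. Double $\theta_c$ whenever $|m_c\theta_c-1|<1/4$. This changes the form by at most a factor $2$, which Lemma 3(a) absorbs.

Now $p_c=\theta_c-1/m_c$ satisfies $|p_c|\ge1/(4m_c)$, and the matrix is

$$I+R\operatorname{diag}(p)R^T+\frac{\mathbf 1\mathbf 1^T}{n_xn_y}.$$

Apply Lemma 3(d) with the factor $[R,\mathbf 1]$. It gives a regular matrix that differs from $H_1\oplus1$ by rank at most two, where

$$H_1=\operatorname{diag}(1/p_c+d_c)+B$$

and $B$ is the symmetric adjacency matrix of the bipartite graph of occupied cells. By Lemma 3(b), it suffices to solve a regular matrix that differs from $H_1$ by $O(\log^2N_E)$ all-ones blocks.

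*Step 2: the positive block.* Split the constants into $V^+$ and $V^-$ by the sign of $p_c$. For $c\in V^+$, let $a_c$ count its neighbors in $V^-$. The block $A=H_1[V^+]$ has excess $1/p_c+a_c$. It is therefore pairwise, and $A\succeq\operatorname{diag}(a_c)$.

*Step 3: the negative block.* For $c\in V^-$, let $b_c$ count the constants of the other logvar that lie in $V^+$ and are not adjacent to $c$. Put

$$g_c=-\frac1{p_c}-m_c=\frac{m_c^2\theta_c}{1-m_c\theta_c}\ge\theta_c.$$

If $n_xn_y\le16N_E$, call every constant *heavy*. Otherwise call $c$ heavy if $d_c>m_c/4$, and *light* if not. In both cases, the lines of the heavy constants have total length $O(N_E)$.

Let $J_1$ be the matrix on $V^-$ with ones at the pairs from different logvars in which at least one constant is heavy. It is a sum of four all-ones blocks. Define

$$C=J_1-H_1[V^-]=\operatorname{diag}(g_c+m_c-d_c)+J_1-B[V^-].$$

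Off the diagonal, $C$ is $+1$ at unoccupied cells with a heavy constant, $-1$ at occupied cells with two light constants, and zero elsewhere. So it has $O(N_E)$ nonzeros.

A heavy row has at most $m_c-d_c-b_c$ off-diagonal nonzeros, and hence excess at least $g_c+b_c$.

If $c$ is light, then $n_xn_y>16N_E$, so the other logvar has fewer than $m_c/4$ heavy constants. Row $c$ has at most $m_c/4+d_c\le m_c/2$ off-diagonal nonzeros, while its diagonal entry is at least $g_c+3m_c/4$. Its excess is at least $g_c+m_c/4\ge g_c+b_c/4$.

Thus $C$ is pairwise, and $C\succeq\operatorname{diag}(b_c)/4$.

*Step 4: the coupling.* The block $B[V^+,V^-]$ consists of two zero-one matrices on disjoint rows and columns, one for each choice of the logvar on the positive side. Their row and column counts in Lemma 7 are exactly $a_c$ and $b_c$. Subtracting the blocks given by that lemma leaves a matrix $F$ with

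$$\|A^{-1/2}FC^{-1/2}\|=O(\log N_E).$$

The matrix

$$H_0=\begin{pmatrix}A&F\\F^T&-C\end{pmatrix}$$

differs from $H_1$ by $O(\log^2N_E)$ all-ones blocks. Its Schur complement satisfies

$$A\preceq A+FC^{-1}F^T\preceq O(\log^2N_E)\,A.$$

Lemma 5 solves $A$ and $C$ at cost $N_E$, and $F$ is applied at the same cost. By Lemma 3(a,c), $H_0$ is regular and is solved at cost $N_E$. □

In Example 1, the medicines in occupied cells form $V^+$ with $p_c=1$. The patients form $V^-$ with $p_c=-1/(n_x+1)$ and $g_c=1$.

### 6.4. Narrow components with arbitrary patterns

**Lemma 11.** *The summand of any narrow component differs from a regular PD matrix by a bounded term with $O(\sqrt{N_E})$ columns and $O(N_E)$ nonzeros in each factor. That matrix is solved at the cost given in Lemma 8.*

**Proof.** Call a logvar *small* if $n_x\le\sqrt{N_E}$, and *large* otherwise. Call a line *short* or *long* by the same threshold. We make two changes in (5).

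First, for each constant $c$ of a small logvar, replace $\xi^c(f_c)-\sum_{\ell\text{ at }c}\Delta_\ell(f)$ by the sum of squares of its unary entries. Second, delete $\Delta_\ell$ for each remaining long line that is more than a quarter occupied. There are at most $8\sqrt{N_E}$ such lines. Both changes are forms in the vectors $f_c$ of $O(\sqrt{N_E})$ constants, so they have the stated factorization.

Let $K^\circ$ be the changed form with the remaining long-line terms $\Delta_\ell$ deleted too. Observations that involve only small logvars form a separate regular PD block diagonal part. The rest of $K^\circ$ is

$$\sum_{\gamma\text{ with both logvars large}}\xi^\gamma(f_\gamma)+\sum_{c\text{ of a large logvar}}\Phi_c,\qquad \Phi_c=\xi^c(f_c)+\sum_{\ell\text{ short, at }c}\ \sum_{\gamma\in\ell}\xi^\ell(f_\gamma-\bar f_\ell),$$

where $\bar f_\ell$ is the average over the whole line. All terms are nonnegative. By (6), the changed form lies between $K^\circ/2$ and $K^\circ$.

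The unary and short-line entries at $c$ occur only in $\Phi_c$. As a form in these entries and the at most two long-line sums, $\Phi_c$ is regular PD. Indeed, its first term controls the unary entries and all line sums, and its second term controls the deviations from the averages.

Moreover, $\Phi_c$ is a regular block diagonal matrix with blocks of constant order, plus a term of constant rank. By Woodbury's identity, the unary and short-line entries are eliminated in linear time. What remains is a matrix as in Lemma 8. □

## 7. Complexity analysis

### 7.1. Complexity of query answering

**Theorem 1.** *Fix $M$, $S$, and $\delta>0$. Consider any parameterized GBN and any query with defect hypergraph $\mathcal G$.*

(a) *If $\mathcal G$ has no edges, an exact answer takes $O(N_E+N_Q)$ operations.*

(b) *If $\mathcal G$ is narrow and every component with more than one edge is thin, an $\epsilon$-answer takes*

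$$\tilde O(N_E^{1+\delta})+O(N_Q)$$

*operations.*

(c) *If $\mathcal G$ is narrow, an $\epsilon$-answer takes $\tilde O(N_E^{3/2+\delta})+O(N_Q)$ operations.*

(d) *For every $\mathcal G$, an exact answer takes $O(N_E^2+N_Q)$ operations.*

*The algorithms in (b) and (c) are randomized, and $\delta=0$ is allowed if $\mathcal G$ has no double edge. For a liftable query, with $M$ and $S$ not fixed, the exact mean and the coefficients (2) of $\Sigma^*$ take*

$$O\big(2^S(S+M_E)(M_E+M_Q)^2+(S+M_Q)N_E+SN_Q\big)\tag{7}$$

*operations.*

**Proof.** By (3) and Lemma 2, the mean and each covariance product need one solve with $\Sigma_{EE}$ and $O(N_E+N_Q)$ further operations. For narrow $\mathcal G$, Section 6.1 reduces this solve to $K$.

In (a), $K$ is a regular block diagonal matrix plus a term of rank at most $M$. Woodbury's identity solves it exactly in linear time.

In (b), apply Lemma 10 to the single edges and Lemma 9 to the other components with edges. The resulting direct sum differs from $K$ by constant rank, so Lemma 3(b) applies.

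In (c), use Lemma 11 and then Lemma 3(b) with $r=O(\sqrt{N_E})$.

In (d), conjugate gradients terminate after at most $N_E$ steps. Each costs $O(N_E)$ by Lemma 2.

For (7), converting between $\rho$ and $\xi$ costs $O(S2^S(M_E+M_Q)^2)$. If $m_U$ evidence PRVs contain $U$, the gain matrix and Schur complement of the block $\Xi^U$ cost $O(m_U(M_E+M_Q)^2)$, and $\sum_Um_U\le2^SM_E$.

Transforming $e-\mu_E$ by Lemma 1 costs $O(SN_E)$. Each transformed observation affects at most $M_Q$ transformed query entries. Transforming back costs $O(SN_Q)$. □

For fixed numbers of PRVs, (7) replaces $2^{3S}$ in (1) by $S2^S$, and replaces the product $G_QN_E$ by $S(N_E+N_Q)$. The term in $N_Q$ pays for listing every ground mean, whereas [2] lists one mean per group.

Bound (7) contains a term cubic in $M_E$ that (1) does not display. Algorithm 2 of [2] also incurs such a term, since it updates quadratically many blocks at each of $M_E$ levels.

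### 7.2. Hardness outside the narrow class

A *sparse linear system* consists of an invertible integer matrix $A$ with $m$ nonzeros, a bound $\Lambda\ge\max\{2,m,\|A\|,\|A^{-1}\|\}$, a vector $b$, and an accuracy $\epsilon$. The task is to find $x$ with $\|x-A^{-1}b\|\le\epsilon\|b\|$.

**Theorem 2.** *Let $\mathcal G$ be a hypergraph with edges of size at least two that is not narrow. There is a fixed parameterized GBN, with $\eta_t=0$, $\lambda_t=1$, and $\zeta_{st}\in\{0,\pm1\}$, that has the following property. Every sparse linear system reduces, in $O(m\log(\Lambda/\epsilon))$ operations, to computing the conditional mean of one thin query with defect hypergraph $\mathcal G$. The query has $N_E+N_Q=O(m\log\Lambda)$. The domain sizes and the inverse of the required accuracy are $(\Lambda/\epsilon)^{O(1)}$.*

**Proof.** *Step 1: equations with three terms.* Compute each product $A_{ij}x_j$ by doubling and adding, and sum each row. This gives a circuit with $O(m\log\Lambda)$ gates, each adding two earlier wires or their negatives. An error at one gate changes an output by at most $\Lambda$ times that error.

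Give every wire $w$ a negated copy $\bar w$, and add a symbol $0$. For each symbol $w$, introduce unknowns $f^1_w,f^2_w,f^3_w$. Write $(i,j,k;\beta)$ for the equation $f^1_i+f^2_j+f^3_k=\beta$. We impose:

- $(0,0,0;0)$;
- the six permutations of $(w,\bar w,0)$, with right-hand side $0$, for each wire $w$;
- $(w',w'',\bar w;0)$ for each gate $w=w'+w''$;
- $(w,0,0;b_i)$ for the $i$-th output $w$.

The triples are distinct; for the outputs, this follows from the invertibility of $A$. Evaluating the circuit at $A^{-1}b$ gives an exact solution of norm at most $\Lambda^{O(1)}\|b\|$.

Conversely, suppose that all equations hold up to $r$. Then $g^h_w=f^h_w-f^h_0$ satisfies them up to $2r$. Thus $|g^h_w+g^{h'}_{\bar w}|\le2r$ for $h\ne h'$. This gives $|g^h_w-g^1_w|\le4r$ and $|g^1_w+g^1_{\bar w}|\le6r$.

So $g^1$ evaluates the circuit with error $O(r)$ per gate and output. Its input values $x$ satisfy $\|Ax-b\|\le\Lambda^{O(1)}r$, and hence

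$$\|x-A^{-1}b\|\le\Lambda^{O(1)}r.\tag{8}$$

*Step 2: the network.* Take a new logvar $z$ with $\nu-1$ constants. Call a unary PRV $F(y)$ *diffuse* if its only parent is its own root PRV $F'(y,z)$, with coefficient one. Its instances are then independent $\mathcal N(0,\nu)$.

Suppose first that an edge contains three logvars $y_1,y_2,y_3$. Give the PRV $Y$ of this edge the diffuse parents $F_1(y_1),F_2(y_2),F_3(y_3)$. For each equation $(i,j,k;\beta)$, observe $Y(i,j,k)=\beta$, fixing any further logvars to one constant.

Otherwise, some logvar $y_0$ lies in three edges $\{y_0,y_h\}$, $h=1,2,3$, where the $y_h$ need not be distinct. Take diffuse PRVs $F_h(y_h)$, $U(y_0)$, and $V(y_0)$. Let the PRVs of the three edges be

$$Y_1=F_1+U+\varepsilon_1,\qquad Y_2=F_2+V+\varepsilon_2,\qquad Y_3=F_3-U-V+\varepsilon_3.$$

If the $t$-th equation is $(i,j,k;\beta)$, observe $Y_1(t,i)=0$, $Y_2(t,j)=0$, and $Y_3(t,k)=\beta$. The three residuals add up to the residual of the equation. The exact solution extends by $U(t)=-f^1_i$ and $V(t)=-f^2_j$.

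In both cases, give each other edge an isolated PRV with one observation of value zero. Give every logvar of $\mathcal G$ a domain of size $4N_E$, and use the full domains as the box. The query is thin and has defect hypergraph $\mathcal G$.

*Step 3: reading off the solution.* The conditional mean $f$ of the diffuse PRVs minimizes the sum of the squared observation residuals plus $\|f\|^2/\nu$. Comparing it with the exact solution shows that $f^h_w=\mathbb E[F_h(w)\mid E=e]$ satisfies all equations up to

$$r\le\Lambda^{O(1)}\|b\|/\sqrt\nu.$$

Choose $\nu=(\Lambda/\epsilon)^{O(1)}$ so that (8) is at most $\epsilon\|b\|/2$. Query $F_1$ at the input wires and at $0$, and subtract. Since $\|e-\mu_E\|=\|b\|$, accuracy $\epsilon/(4\sqrt m)$ suffices. □

Theorems 1(b) and 2 together classify thin evidence.

**Corollary 1.** *Assume that, for some $\delta_0>0$, no randomized algorithm solves all sparse linear systems in $m^{1+\delta_0}\log^{O(1)}(\Lambda/\epsilon)$ operations. Then the following are equivalent for a defect hypergraph $\mathcal G$:*

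1. *$\mathcal G$ is narrow.*
2. *In every parameterized GBN and for every $\delta>0$, thin queries with defect hypergraph $\mathcal G$ have $\epsilon$-answers computable in $\tilde O((N_E+N_Q)^{1+\delta})$ operations.*

## 8. Conclusion and future work

Fast query answering in parameterized GBNs does not require liftability. For a bounded number of PRVs and logvars, high-accuracy answers take nearly linear time when the incomplete non-unary PRVs are binary and share no logvars. For thin evidence, two such PRVs per logvar still allow almost linear time. A third one, or one incomplete PRV with three logvars, can encode arbitrary sparse linear systems.

Three issues remain. First, for narrow components with several edges and densely observed lines, we obtain the exponent $3/2+\delta$ and have no matching lower bound. Second, outside liftable queries, the covariance is available through products, so computing many marginal variances takes one call each. Third, our bounds count real operations, and their logarithmic factors are not optimized. We have not analyzed bit complexity or evaluated an implementation.
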